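\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand\A{{\mathcal{A}}}
\newcommand\B{{\mathcal{B}}}
\newcommand\I{{\mathcal{I}}}
\newcommand\K{{\mathcal{K}}}
\newcommand\X{{\mathcal{X}}}
\newcommand\ind{{\mathbb{I}}}

\begin{document}

\title{A Short Proof of the Product Form and Stability Conditions\\
of Stochastic Bipartite Matching Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the first-come-first-matched model on a finite connected bipartite graph, in which every time slot brings one customer and one server with independent classes. This model is known to have a product-form stationary measure and explicit stability conditions. The existing derivation uses auxiliary Markov chains and the time reversal of a bi-infinite matching. We give a short proof from first principles. Once the two queues are allowed to have different lengths, a telescoping sum shows that the product form is preserved by the arrival of a server alone, and likewise by the arrival of a customer alone. It is therefore preserved by the arrival of a couple. The stability conditions follow by comparison with a geometric series. For a stable system, this also yields a self-contained derivation of the recursions of Comte and Dorsman for the normalization constant and the mean queue lengths. The stationary measure is unique up to a factor if the chain is recurrent, and an example shows that uniqueness can fail otherwise.
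\end{abstract}

\section{Introduction}

In a stochastic matching model, items arrive at random and wait until they can leave with a partner. A graph on the item classes specifies which pairs are allowed. The allocation of public housing is a standard example: each family accepts only some housing projects, and a vacant home goes to the longest-waiting family that accepts it.

The \emph{bipartite} model, in which customers and servers arrive in couples, goes back to Caldentey, Kaplan, and Weiss~\cite{CKW09}. Under the first-come-first-matched policy, Adan and Weiss~\cite{AW12} determined when it is stable. Adan, Bu\v{s}i\'c, Mairesse, and Weiss~\cite{ABMW18} then proved, through a reversibility theorem, that the sequences of unmatched items have a product-form stationary distribution. Comte and Dorsman gather these results in \cite[Theorem~1]{CD21}, which they cite without proof, and deduce from it recursions for several performance metrics.

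A more direct approach is available when items arrive \emph{one at a time}. It relies on the partial balance equations of order-independent queues~\cite{BKK95,BK96}, and it was applied by Gardner and Righter~\cite{GR20} to two-sided models with a bounded server queue, and by Comte~\cite{C22} to non-bipartite models. When items arrive in couples, however, one transition can modify both queues, and the balance equations involve five types of transitions~\cite[Section~2.2]{CD21}.

In this paper, we prove \cite[Theorem~1]{CD21} without writing these equations and without reversing time. We cut each slot into two half-steps, one per incoming item, and observe that \emph{each half-step preserves the product form}. By symmetry, only one half-step has to be checked, and it has only two types of transitions. Nothing is assumed beyond textbook facts on countable Markov chains.

Section~\ref{sec:model} describes the model and states the theorem. Section~\ref{sec:proof} proves it, recovers the recursions of~\cite{CD21} for stable systems, and compares the argument with earlier ones. Section~\ref{sec:example} shows on a small instance why the uniqueness of the stationary measure is claimed only for recurrent chains.

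\section{Model and main result} \label{sec:model}

We mostly keep the notation of~\cite{CD21}. Sections~\ref{subsec:model} and~\ref{subsec:dtmc} define the model and its Markov chain, and Section~\ref{subsec:theorem} states the result.

\subsection{Model and notation} \label{subsec:model}

\paragraph{Compatibility graph}
Let $\I$ and $\K$ be disjoint non-empty sets of $I < \infty$ customer classes and $K < \infty$ server classes. They are the two parts of a connected bipartite graph, and two classes are \emph{compatible} if they are adjacent. If $\A$ is a set or a sequence of customer classes, $\K(\A)$ is the set of server classes compatible with at least one element of~$\A$. The notation $\I(\A)$ is defined symmetrically. Connectedness ensures that these sets are non-empty whenever $\A$ is.

\paragraph{Arrivals and matching policy}
Every slot brings a customer, whose class is $i \in \I$ with probability $\lambda_i > 0$, and a server, whose class is $k \in \K$ with probability $\mu_k > 0$. All these classes are independent. We view $\lambda$ and $\mu$ as probability measures on $\I$ and $\K$. Each of the two incoming items leaves with the oldest compatible item that was already waiting, if there is one. If both fail to find one and they are compatible, they leave together. An incoming item that is still unmatched joins the back of the customer queue or of the server queue, as appropriate.

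\subsection{Markov chain} \label{subsec:dtmc}

\paragraph{State space}
The state is the couple $(c,d)$, where $c = (c_1,\ldots,c_n)$ and $d = (d_1,\ldots,d_n)$ list the classes of the waiting customers and servers, oldest first. Let $\X$ be the set of all couples of finite sequences $(c,d) \in \I^* \times \K^*$, \emph{of possibly different lengths}, such that no entry of~$c$ is compatible with an entry of~$d$. The state evolves as a Markov chain on
\[
\Pi = \{(c,d) \in \X : |c| = |d|\}.
\]
We call $n = |c| = |d|$ the length of the state and write $\varnothing$ for the state of length zero.

\paragraph{Irreducibility and aperiodicity}
A non-empty state $(c,d)$ is shortened by the arrival of a customer compatible with $d_1$ and a server compatible with $c_1$, so every state leads to $\varnothing$. Conversely, the arrivals $(c_1,d_1), \ldots, (c_n,d_n)$ lead from $\varnothing$ to $(c,d)$. Lastly, a compatible couple leads from $\varnothing$ to itself. The chain is thus irreducible and aperiodic.

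\subsection{Product form and stability conditions} \label{subsec:theorem}

A \emph{stationary measure} is a non-negative, not necessarily summable, solution of the balance equations. We define the \emph{weight} of a couple $(c,d) \in \X$ by
\begin{equation} \label{eq:w}
w(c,d) = \prod_{p=1}^{|c|} \frac{\lambda_{c_p}}{\mu(\K(c_1,\ldots,c_p))}
\; \prod_{q=1}^{|d|} \frac{\mu_{d_q}}{\lambda(\I(d_1,\ldots,d_q))},
\end{equation}
and we let $Z = \sum_{(c,d) \in \Pi} w(c,d) \in [1,\infty]$.

\begin{theorem}[\cite{ABMW18,AW12}] \label{theo:main}
The restriction of $w$ to $\Pi$ is a stationary measure of the Markov chain. If the chain is recurrent, every stationary measure is a multiple of it. Furthermore, the conditions
\begin{align}
\label{eq:customers}
\lambda(\B) &< \mu(\K(\B)) \quad \text{for all } \emptyset \neq \B \subsetneq \I, \\
\label{eq:servers}
\mu(\B) &< \lambda(\I(\B)) \quad \text{for all } \emptyset \neq \B \subsetneq \K
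\end{align}
are equivalent to each other and to the ergodicity of the chain. When they hold, the stationary distribution is $\pi = w/Z$, and in particular $\pi(\varnothing) = 1/Z$.
\end{theorem}

This is \cite[Theorem~1]{CD21}, with one clarification. That statement describes the stationary measures without mentioning recurrence. The product form is indeed stationary for all parameter values, but Section~\ref{sec:example} shows that a transient chain may have other stationary measures as well.

\section{Analysis by half-steps} \label{sec:proof}

Sections~\ref{subsec:invariance} and~\ref{subsec:stability} contain the whole proof of Theorem~\ref{theo:main}. Performance metrics are treated in Section~\ref{subsec:metrics}, and related work in Section~\ref{subsec:related}.

\subsection{Stationary measure} \label{subsec:invariance}

Let $S$ be the transition matrix on $\X$ that describes the arrival of a single server with class distribution~$\mu$. This server removes the oldest compatible customer, or joins the back of the server queue if there is none. Let $C$ be the analogous matrix for a single customer.

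The product $SC$ preserves $|c| - |d|$, and its restriction to $\Pi$ is the transition matrix of our chain. To see this, let the server enter first. It only sees customers that were already waiting. If it matches none of them, it stands behind all other servers. The incoming customer therefore examines it precisely when neither of the two has found a partner among the older items, as the policy prescribes.

\begin{proposition} \label{prop:invariance}
We have $wS = w$ and $wC = w$ on $\X$.
\end{proposition}

\begin{proof}
By symmetry, it suffices to consider $S$. Fix $(c,d) \in \X$, with $|c| = n$ and $|d| = m$. We split the flow $(wS)(c,d)$ into this state according to what happens to the incoming server.

\emph{The server waits.} If $m \ge 1$, this means that a class-$d_m$ server arrived in state $(c, (d_1,\ldots,d_{m-1}))$. By~\eqref{eq:w}, the corresponding flow $\mu_{d_m} w(c, (d_1,\ldots,d_{m-1}))$ equals
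\begin{equation} \label{eq:wait}
w(c,d) \, \lambda(\I(d)).
\end{equation}
If $m = 0$, there is no such flow, and \eqref{eq:wait} is zero too.

\emph{The server removes a class-$i$ customer.} The previous state is then obtained by inserting $i$ after the first $p$ entries of $c$, for some $p \in \{0,\ldots,n\}$. It belongs to $\X$ if and only if $i \notin \I(d)$. Fix such a class~$i$, and let
\[
a_p = \mu(\K(c_1,\ldots,c_p)), \qquad
b_p = \mu(\K(c_1,\ldots,c_p,i)), \qquad
r_p = a_p / b_p,
\]
so that $r_0 = 0$. The insertion adds a factor $\lambda_i / b_p$ to~\eqref{eq:w} and turns the denominator $a_q$ into $b_q$ for each $q > p$. The server picks the inserted customer with probability $b_p - a_p$. Summing over the position of the removed customer gives the flow
\begin{equation} \label{eq:match}
w(c,d) \, \lambda_i \sum_{p=0}^n (1 - r_p) \, r_{p+1} \cdots r_n
= w(c,d) \, \lambda_i \, (1 - r_0 r_1 \cdots r_n)
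= w(c,d) \, \lambda_i.
\end{equation}
The total flow is therefore $w(c,d) \big( \lambda(\I(d)) + \sum_{i \notin \I(d)} \lambda_i \big) = w(c,d)$.
\end{proof}

\subsection{Stability conditions} \label{subsec:stability}

Let $\ind$ be the family of independent sets of the compatibility graph that meet both $\I$ and $\K$. These are exactly the sets of classes of the non-empty states in $\Pi$, since repeating a class allows us to equalize the lengths of the two queues. For $\A \in \ind$, let
\[
\alpha(\A) = \lambda(\A \cap \I) \, \mu(\A \cap \K),
\qquad
\beta(\A) = \mu(\K(\A \cap \I)) \, \lambda(\I(\A \cap \K)).
\]
For a state $(c,d) \in \Pi$ of length $n$, definition~\eqref{eq:w} becomes
\begin{equation} \label{eq:couples}
w(c,d) = \prod_{p=1}^n \frac{\lambda_{c_p} \mu_{d_p}}{\beta(\A_p)},
\qquad \text{where } \A_p = \{c_1,\ldots,c_p,d_1,\ldots,d_p\} \in \ind.
\end{equation}
Let $Z_n$ be the total weight of the states of length $n$ in $\Pi$, so that $Z = \sum_{n \ge 0} Z_n$.

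\begin{proposition} \label{prop:sum}
If \eqref{eq:customers} and~\eqref{eq:servers} both hold, there is $\theta \in (0,1)$ such that $Z_n \le (n+1)^{I+K} \theta^n$ for all $n$, and hence $Z < \infty$. Otherwise, both conditions fail and $Z = \infty$.
\end{proposition}

\begin{proof}
Assume that both conditions hold. A set $\A \in \ind$ contains neither all of $\I$ nor all of $\K$, because it excludes the neighbors of its elements. Hence $\alpha(\A) < \beta(\A)$, and we can choose $\theta \in (0,1)$ such that $\alpha \le \theta \beta$ on the finite family $\ind$. The sequence $(\A_1,\ldots,\A_n)$ is determined by the position at which each class first appears, if it does, so it takes at most $(n+1)^{I+K}$ values. Since $c_p, d_p \in \A_p$, the states that share one such sequence have total weight at most $\prod_{p=1}^n \alpha(\A_p)/\beta(\A_p) \le \theta^n$ by~\eqref{eq:couples}.

Now assume that a condition fails. By symmetry, we can suppose that $\lambda(\B) \ge \mu(\K(\B))$ for some $\emptyset \neq \B \subsetneq \I$. The set $\B' = \K \setminus \K(\B)$ is a proper subset of $\K$ with no neighbor in $\B$, so
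\[
\mu(\B') = 1 - \mu(\K(\B)) \ge 1 - \lambda(\B) \ge \lambda(\I(\B')).
\]
As $\lambda(\B) < 1$, the set $\B'$ is non-empty, and it violates~\eqref{eq:servers}. Moreover, $\A = \B \cup \B'$ belongs to $\ind$ and satisfies $\alpha(\A) \ge \beta(\A)$. Take a state $(c,d) \in \Pi$ whose set of classes is $\A$, and append $n$ couples with classes in $\A$ in all possible ways. By~\eqref{eq:couples}, we obtain $Z_{|c|+n} \ge w(c,d) \, (\alpha(\A)/\beta(\A))^n \ge w(c,d) > 0$ for all $n$, so that $Z = \infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Proposition~\ref{prop:invariance} gives $wSC = wC = w$. Since $SC$ preserves $|c| - |d|$, the restriction of $w$ to $\Pi$ is stationary. We now use two standard facts on irreducible chains~\cite[Section~1.7]{N97}: a recurrent chain has only one non-zero stationary measure up to a factor, and a chain is positive recurrent if and only if it has a stationary probability distribution. The first fact gives the uniqueness claim. Together, they show that our aperiodic chain is ergodic if and only if $Z < \infty$, in which case $\pi = w/Z$. Proposition~\ref{prop:sum} concludes the proof.
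\end{proof}

\subsection{Normalization constant and mean queue lengths} \label{subsec:metrics}

For completeness, we derive the recursions of \cite[Propositions~1--3]{CD21}. As in that paper, the idea is to delete the last entry of each queue. Assume that \eqref{eq:customers}--\eqref{eq:servers} hold. For $\A \subseteq \I \cup \K$, let $\Pi_\A$ be the (possibly empty) set of states in $\Pi$ whose set of classes is $\A$, and define
\[
\pi(\A) = \sum_{(c,d) \in \Pi_\A} \pi(c,d), \qquad
\ell_i(\A) = \sum_{(c,d) \in \Pi_\A} |c|_i \, \pi(c,d), \qquad
\ell_\I(\A) = \sum_{(c,d) \in \Pi_\A} |c| \, \pi(c,d),
\]
where $|c|_i$ counts the entries of $c$ equal to $i$. These sums are finite by the bound of Proposition~\ref{prop:sum}. For $\A \in \ind$ and a set function $f$, we write $\Delta(\A) = \beta(\A) - \alpha(\A) > 0$ and
\[
Rf(\A) = \sum_{j \in \A \cap \I} \sum_{k \in \A \cap \K} \lambda_j \mu_k
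\big( f(\A \setminus \{j\}) + f(\A \setminus \{k\}) + f(\A \setminus \{j,k\}) \big).
\]

\begin{proposition}[\cite{CD21}] \label{prop:recursion}
If the chain is ergodic, then $\Delta(\A) \pi(\A) = R\pi(\A)$ for each $\A \in \ind$.
\end{proposition}

\begin{proof}
Write $cj$ for the sequence $c$ followed by $j$. The elements of $\Pi_\A$ are, without repetition, the states $(cj,dk)$ such that $j \in \A \cap \I$, $k \in \A \cap \K$, and $(c,d) \in \Pi$ has set of classes $\A$, $\A \setminus \{j\}$, $\A \setminus \{k\}$, or $\A \setminus \{j,k\}$. By~\eqref{eq:couples}, each of them satisfies
\begin{equation} \label{eq:last}
\beta(\A) \, \pi(cj,dk) = \lambda_j \mu_k \, \pi(c,d).
\end{equation}
Summing over $\Pi_\A$ gives $\beta(\A) \pi(\A) = \alpha(\A) \pi(\A) + R\pi(\A)$.
\end{proof}

Started from the value $1$ at the empty set, this recursion computes the numbers $Z \pi(\A)$, whose sum is~$Z$. The mean numbers of waiting customers, $\sum_{\A \in \ind} \ell_i(\A)$ for class~$i$ and $\sum_{\A \in \ind} \ell_\I(\A)$ overall, then follow from the next result, whose proof is in the appendix. Note that $\ell_\I(\emptyset) = 0$ and that $\ell_i(\A) = 0$ if $i \notin \A$.

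\begin{proposition}[\cite{CD21}] \label{prop:means}
If the chain is ergodic, then, for each $\A \in \ind$ and $i \in \A \cap \I$,
\begin{align*}
\Delta(\A) \ell_i(\A) &= R\ell_i(\A) + \lambda_i \sum_{k \in \A \cap \K} \mu_k
\big( \pi(\A) + \pi(\A \setminus \{i\}) + \pi(\A \setminus \{k\}) + \pi(\A \setminus \{i,k\}) \big), \\
\Delta(\A) \ell_\I(\A) &= R\ell_\I(\A) + \beta(\A) \pi(\A).
\end{align*}
\end{proposition}

\subsection{Comparison with related work} \label{subsec:related}

\paragraph{Arrivals in couples}
In~\cite{AW12}, the stability conditions come from solving the partial balance equations of an auxiliary Markov chain. In~\cite{ABMW18}, a Loynes-type scheme produces a matching of bi-infinite sequences, and exchanging matched items is shown to give an independent input that is matched first-come-first-matched in reversed time. This leads to the stationary distributions of several detailed chains, from which that of the present chain is deduced. These constructions have other uses, such as computing matching rates and link lengths, which we do not address. For Theorem~\ref{theo:main}, Propositions~\ref{prop:invariance} and~\ref{prop:sum} replace all of them.

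\paragraph{Single arrivals}
Identities~\eqref{eq:wait} and~\eqref{eq:match} are not new in themselves. They are the partial balance equations of order-independent queues~\cite{BKK95,BK96}, and the second is usually proved by induction on the queue length \cite[Theorem~3.3]{GR20}. Their applications closest to ours are \cite[Theorem~3]{C22} and \cite[Section~3.6]{GR20}. On a bipartite graph, adding up all of these equations shows that $w$ is stationary for the mixture $(S+C)/2$. That chain is never ergodic, as $|c| - |d|$ performs a simple random walk. Our contribution is to pair equation~\eqref{eq:wait} for one queue with equations~\eqref{eq:match} for the other. This gives invariance under $S$ and $C$ separately, and hence under the product $SC$. We are not aware of an earlier proof of Theorem~\ref{theo:main} along these lines.

In Proposition~\ref{prop:sum}, passing to complements is the usual way to relate \eqref{eq:customers} and~\eqref{eq:servers}; see \cite[Lemma~2]{ABMW18}. The bound on $Z_n$ is a crude version of the decomposition into products of geometric series used for \cite[Theorem~4]{C22}.

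\section{A transient example} \label{sec:example}

To see that recurrence cannot be dropped from the uniqueness claim, take the path $1 - A - 2 - B - 3$ as the compatibility graph, with $\I = \{1,2,3\}$, $\K = \{A,B\}$, and
\[
\lambda_1 = \lambda_2 = \lambda_3 = \frac13, \qquad \mu_A = \frac15, \qquad \mu_B = \frac45.
\]
A state consists either of $n$ customers of class~$1$ and $n$ servers of class~$B$, or of $n$ customers of class~$3$ and $n$ servers of class~$A$. Labeling these states $n$ and $-n$, respectively, gives a birth-and-death chain on~$\mathbb{Z}$. For $n \ge 0$, the transitions $n \to n+1$ and $n+1 \to n$ have probabilities $\lambda_1 \mu_B = \frac4{15}$ and $(\lambda_2 + \lambda_3) \mu_A = \frac2{15}$. For $n < 0$, they have probabilities $(\lambda_1 + \lambda_2) \mu_B = \frac8{15}$ and $\lambda_3 \mu_A = \frac1{15}$.

The product form is $w(n) = 2^n$ for $n \ge 0$ and $w(n) = 8^n$ for $n \le 0$. Now let $\nu(n) = 7$ for $n \ge 0$ and $\nu(n) = 2 + 5 \cdot 8^n$ for $n \le 0$. Under $\nu$, the net flow from $n$ to $n+1$ equals $\frac{14}{15}$ for every $n \in \mathbb{Z}$. Thus $\nu$ is a stationary measure that is not a multiple of $w$. By Theorem~\ref{theo:main}, this chain is transient.

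\begin{thebibliography}{9}

\bibitem{ABMW18}
I.~Adan, A.~Bu\v{s}i\'c, J.~Mairesse, and G.~Weiss.
Reversibility and further properties of FCFS infinite bipartite matching.
\emph{Mathematics of Operations Research}, 43(2):598--621, 2018. arXiv:1507.05939.

\bibitem{AW12}
I.~Adan and G.~Weiss.
Exact FCFS matching rates for two infinite multitype sequences.
\emph{Operations Research}, 60(2):475--489, 2012.

\bibitem{BKK95}
S.~A. Berezner, C.~F. Kriel, and A.~E. Krzesinski.
Quasi-reversible multiclass queues with order independent departure rates.
\emph{Queueing Systems}, 19:345--359, 1995.

\bibitem{BK96}
S.~A. Berezner and A.~E. Krzesinski.
Order independent loss queues.
\emph{Queueing Systems}, 23:331--335, 1996.

\bibitem{CKW09}
R.~Caldentey, E.~H. Kaplan, and G.~Weiss.
FCFS infinite bipartite matching of servers and customers.
\emph{Advances in Applied Probability}, 41(3):695--730, 2009.

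\bibitem{C22}
C.~Comte.
Stochastic non-bipartite matching models and order-independent loss queues.
\emph{Stochastic Models}, 38(1):1--36, 2022. arXiv:2012.00851.

\bibitem{CD21}
C.~Comte and J.-P. Dorsman.
Performance evaluation of stochastic bipartite matching models.
In \emph{Performance Engineering and Stochastic Modeling}, Lecture Notes in Computer Science, pages 425--440. Springer, 2021. arXiv:2201.03982.

\bibitem{GR20}
K.~Gardner and R.~Righter.
Product forms for FCFS queueing models with arbitrary server-job compatibilities: an overview.
\emph{Queueing Systems}, 96:3--51, 2020. Numbering as in arXiv:2006.05979.

\bibitem{N97}
J.~R. Norris.
\emph{Markov Chains}.
Cambridge University Press, 1997.

\end{thebibliography}

\appendix

\section*{Appendix: Proof of Proposition~\ref{prop:means}}

Multiply~\eqref{eq:last} by $|cj|_i = |c|_i + \mathbf{1}_{\{j = i\}}$ and sum over $(cj,dk) \in \Pi_\A$. This gives
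\[
\beta(\A) \ell_i(\A) = \alpha(\A) \ell_i(\A) + R\ell_i(\A)
+ \lambda_i \sum_{k \in \A \cap \K} \mu_k
\big( \pi(\A) + \pi(\A \setminus \{i\}) + \pi(\A \setminus \{k\}) + \pi(\A \setminus \{i,k\}) \big).
\]
Multiplying by $|cj| - 1 = |c|$ instead gives
\[
\beta(\A) \big( \ell_\I(\A) - \pi(\A) \big) = \alpha(\A) \ell_\I(\A) + R\ell_\I(\A).
\]
All terms are finite, so we may subtract $\alpha(\A) \ell_i(\A)$ from the first equation and $\alpha(\A) \ell_\I(\A)$ from the second to obtain the two recursions. \qed

\end{document}
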